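\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oY}{\overline{Y}}
\DeclareMathOperator{\dom}{dom}

\title{Optimal stopping under model uncertainty:\\
a Lagrange multiplier approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
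We give a short proof of the representation
\[
\sup_{\tau\in\cT}\rho_0^{\Phi}(-Y_\tau)
=\sup_{\tau\in\cT}\inf_{x\in\R}\E[\Phi^*(x+Y_\tau)-x]
=\inf_{x\in\R}\sup_{\tau\in\cT}\E[\Phi^*(x+Y_\tau)-x],
\]
which Belomestny and Kr\"atschmer obtained for finite horizon optimal
stopping under a divergence risk measure $\rho_0^\Phi$. As in their theorem,
the filtration is atomless at positive times, the convex function $\Phi$ is
superlinear, finite near $1$ and has infimum $0$, and the reward $(Y_t)$ is
adapted, nonnegative and right-continuous, with supremum in the Orlicz heart
of $\Phi^*$. We treat $x$ as the Lagrange multiplier for the constraint that a
density has mean one. The concavity needed to find this multiplier comes from
exchanging two strategies on a single event. The proof yields both equalities
at once and uses no randomized stopping times, no minimax theorem and no weak
compactness. It also shows that the $\sigma$-algebras need not be countably
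generated.
\end{abstract}

\section{Introduction}

An agent who has to stop a reward process $(Y_t)_{t\in[0,T]}$ may not trust
the reference model $\pr$. Divergence risk measures express this doubt by
admitting every model $\Q\ll\pr$ at the cost $\E[\Phi(d\Q/d\pr)]$, where
$\Phi$ is convex. The resulting stopping problem is
\begin{equation}\label{problem}
\sup_{\tau\in\cT}\rho_0^\Phi(-Y_\tau)
=\sup_{\tau\in\cT}\sup_{\Q}
\Big(\E_\Q[Y_\tau]-\E\Big[\Phi\Big(\frac{d\Q}{d\pr}\Big)\Big]\Big).
\end{equation}
These risk measures go back to Ben-Tal and Teboulle \cite{BT87,BT07} and
include Average Value at Risk. Their conditional versions are usually not
time-consistent, so dynamic programming under ambiguity, as developed for
instance in \cite{Riedel}, does not apply to \eqref{problem}.

Belomestny and Kr\"atschmer \cite[Theorem 3.1]{BK16} overcame this obstacle
for filtrations that are atomless and countably generated at positive times.
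Under the conditions on $\Phi$ and $(Y_t)$ recalled in Section~\ref{setup},
they proved
\begin{equation}\label{intro}
\sup_{\tau\in\cT}\rho_0^\Phi(-Y_\tau)
=\inf_{x\in\R}\sup_{\tau\in\cT}\E[\Phi^*(x+Y_\tau)-x].
\end{equation}
For fixed $x$ the right-hand side is an ordinary stopping problem. The
difficulty in \eqref{intro} is that the laws of the variables $Y_\tau$ need
not form a convex set. In \cite{BK16} convexity is restored by passing to
randomized stopping times, and most of the work goes into returning to
ordinary ones. The same route is taken in \cite{BK17} for distorted
expectations. Related minimax results for lower Snell envelopes are given in
\cite{BHKN}.

The purpose of this paper is to prove the theorem of \cite{BK16} in full by an
elementary argument. We regard the right-hand side of \eqref{problem} as one
maximization over pairs $(\tau,Z)$, with $Z=d\Q/d\pr$, subject to the scalar
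constraint $\E[Z]=1$. Let $v(m)$ be the value under the constraint $\E[Z]=m$.
Two pairs that do not stop before a time $t>0$ can be exchanged on any event
in $\cF_t$. This leaves the sum of their rewards unchanged, and by the
intermediate value theorem the event can be chosen to make their two means
equal. It follows that $v$ is concave. A supporting line of $v$ at $m=1$ then
provides the optimal $x$ in \eqref{intro}.

Section~\ref{setup} fixes the notation and Section~\ref{main} states the
theorem. In Section~\ref{discussion} we compare the argument with earlier work
and show that atomlessness cannot be omitted. The function $v$ is introduced
in Section~\ref{auxiliary}. Section~\ref{proofs} contains the proofs, apart
from a classical lemma on concave functions, which is proved in the appendix.

\section{The set-up}\label{setup}

Fix $0<T<\infty$ and a filtered probability space
$(\Omega,\cF,(\cF_t)_{0\le t\le T},\pr)$. We write $\cT$ for the set of
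stopping times with values in $[0,T]$. Let $\Phi:[0,\infty[\,\to[0,\infty]$ be
convex, and let $D\subseteq\,]0,\infty[$ be the interior of the interval
$\dom\Phi=\{\Phi<\infty\}$. Our conditions on $\Phi$ are
\begin{equation}\label{Phi}
1\in D,\qquad \inf_{z\ge0}\Phi(z)=0,\qquad
\lim_{z\to\infty}\frac{\Phi(z)}{z}=\infty .
\end{equation}
Under \eqref{Phi} the conjugate
\[
\Phi^*(y):=\sup_{z\ge0}\big(zy-\Phi(z)\big),\qquad y\in\R,
\]
is finite, convex and nondecreasing, hence continuous, and
$\Phi^*(y)\ge y-\Phi(1)$. The Orlicz heart $H^{\Phi^*}$ consists of the random
variables $X$ with $\E[\Phi^*(c|X|)]<\infty$ for all $c>0$.

The reward $(Y_t)_{t\in[0,T]}$ is an adapted, nonnegative, right-continuous
process, and we assume that
\begin{equation}\label{Y}
\oY:=\sup_{t\in[0,T]}Y_t\in H^{\Phi^*}.
\end{equation}
For $\tau\in\cT$ and $x\in\R$ we then have the integrable bounds
\begin{equation}\label{bounds}
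0\le Y_\tau\le\Phi^*(\oY)+\Phi(1),\qquad
\Phi^*(x)\le\Phi^*(x+Y_\tau)\le\tfrac12\Phi^*(2x)+\tfrac12\Phi^*(2\oY).
\end{equation}
If $Z\ge0$ is a random variable with $\E[\Phi(Z)]<\infty$, then
$0\le ZY_\tau\le\Phi(Z)+\Phi^*(\oY)$. Thus
\[
J(\tau,Z):=\E[ZY_\tau-\Phi(Z)]
\]
is a real number, and it is at most $\E[\Phi^*(\oY)]$. Written in terms of
densities, the definition of the divergence risk measure is
\begin{equation}\label{rho}
\rho_0^\Phi(-Y_\tau)
=\sup\big\{J(\tau,Z)\;\big|\;Z\ge0,\ \E[Z]=1,\ \E[\Phi(Z)]<\infty\big\}.
\end{equation}
This agrees with the time-zero risk measure of \cite{BK16}, where $\cF_0$ is
$\pr$-trivial.

\begin{example}\label{avar}
For $\alpha\in\,]0,1[$ let $\Phi$ vanish on $[0,1/\alpha]$ and be infinite
elsewhere. Then \eqref{Phi} holds, $\Phi^*(y)=y^+/\alpha$ and
$H^{\Phi^*}=L^1$. The risk measure $\rho_0^\Phi$ is the Average Value at Risk
$AV@R_\alpha$ (see \cite[Theorem 4.52]{FS}).
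\end{example}

\section{Main result}\label{main}

We shall prove the following form of \cite[Theorem 3.1]{BK16}.

\begin{theorem}\label{thm}
Suppose that $(\Omega,\cF_t,\pr|_{\cF_t})$ is atomless for each
$t\in\,]0,T]$, and that \eqref{Phi} and \eqref{Y} hold. Then
\begin{align*}
\sup_{\tau\in\cT}\rho_0^\Phi(-Y_\tau)
&=\sup_{\tau\in\cT}\inf_{x\in\R}\E[\Phi^*(x+Y_\tau)-x]\\
&=\inf_{x\in\R}\sup_{\tau\in\cT}\E[\Phi^*(x+Y_\tau)-x]<\infty,
\end{align*}
and the infimum in the second line is attained.
\end{theorem}

The proof is given in Section~\ref{proofthm}.

\begin{remark}
In \cite{BK16} it is also assumed that $\cF_t$ is countably generated for
$t>0$, that the filtration is right-continuous, that $\cF_0$ is trivial and
contains the null sets, and that $\Phi$ is lower semicontinuous. With
\eqref{rho} as the definition of $\rho_0^\Phi$, none of these assumptions is
needed.
\end{remark}

In Example~\ref{avar} the expression $(x+Y_\tau)^+/\alpha-x$ increases in
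$x\ge0$, so we recover the corresponding corollary of \cite{BK16}.

\begin{corollary}
If the filtration is as in Theorem~\ref{thm}, $\oY\in L^1$ and
$\alpha\in\,]0,1[$, then
\[
\sup_{\tau\in\cT}AV@R_\alpha(-Y_\tau)
=\min_{x\le0}\sup_{\tau\in\cT}\E\Big[\frac1\alpha(x+Y_\tau)^+-x\Big].
\]
\end{corollary}

\section{Discussion}\label{discussion}

In \cite{BK16} the two equalities of Theorem~\ref{thm} are proved separately.
The first is derived from duality theory on Orlicz hearts \cite{CL}. The
second is obtained for randomized stopping times from Fan's minimax theorem.
The randomization is then removed by a time discretization, epi-convergence,
the Arzel\`a--Ascoli theorem and a weak* density theorem for adapted
partitions. The density theorem rests on the Banach--Alaoglu and Krein--Milman
theorems and on the theory of thin subsets of $L^1$. Countable generation is
used to extract approximating sequences.

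That argument approximates the whole law of a randomized stopped reward,
whereas ours has to match only the number $\E[Z]$. Besides the convergence
theorems of integration and basic properties of real functions of one
variable, we use one standard fact: \emph{every atomless probability space
carries a random variable that is uniformly distributed on $[0,1]$} (see
\cite[Appendix A.3]{FS}). In particular, we do not assume the formula of
Ben-Tal and Teboulle that expresses $\rho_0^\Phi$ as an infimum over $x$.

The ingredients of the proof are classical. That atomlessness produces
Lagrange multipliers for nonconvex integral problems is known from the work of
Aumann and Perles \cite{AP}; see \cite{CPCR,KP} for recent results of this
kind. Such arguments usually invoke a form of Lyapunov's convexity theorem.
With only one constraint, it can be replaced by the ``cut and choose'' rule of
fair division (cf.\ \cite{DS}) together with Jensen's result on midpoint
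concavity \cite{Jensen}. Lagrange multipliers were applied to constrained
stopping problems by Kennedy \cite{Kennedy}, and drawing randomness from a
short initial time interval is a familiar device. Proposition~\ref{pointwise}
below is an elementary case of the rule for interchanging maximization and
integration \cite[Theorem 14.60]{RW}. Our contribution is to apply these ideas
to the stopping time and the density jointly, with the normalization of the
density as the constraint.

Some assumption on the filtration is necessary.

\begin{example}\label{counter}
Let $T=1$ and let $(\Omega,\cF,\pr)$ be atomless. Let $\cF_t$ be generated by
the null sets for $t<1$, and put $\cF_1=\cF$. Then every stopping time is
almost surely constant. Choose $B\in\cF$ with $\pr(B)=1/4$, set $Y_t=1$ for
$t<1$ and $Y_1=2\cdot\one_B$, and take $\Phi^*(y)=2y^+$ as in
Example~\ref{avar}. The function $x\mapsto\E[\Phi^*(x+Y_\tau)-x]$ equals
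\[
1+|x+1|\quad\text{if }\tau<1,\qquad\quad
\tfrac12(x+2)^++\tfrac32x^+-x\quad\text{if }\tau=1 .
\]
Both functions have minimum $1$. The first is at least $4/3$ for $x\ge-2/3$,
the second is at least $4/3$ for $x\le-2/3$, and both equal $4/3$ at $x=-2/3$.
Hence $\sup_\tau\inf_x=1$ while $\inf_x\sup_\tau=4/3$.
\end{example}

\begin{remark}
Suppose that stopping is restricted to a finite set $\mathbb{T}$ of dates. If
$\mathbb{T}\subseteq\,]0,T]$, Theorem~\ref{thm} remains true with the same
proof, because the exchange in Section~\ref{proofconcave} creates no new dates
and the final limit $t\downarrow0$ is not needed. If $0\in\mathbb{T}$, the
second equality may fail. Indeed, for $\mathbb{T}=\{0,1\}$ the computation in
Example~\ref{counter} is unaffected by setting $\cF_t=\cF$ for all $t>0$. The
discrete time identity in Section 3.2 of the preprint version of \cite{BK16}
therefore needs a restriction, such as excluding the date $0$.
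\end{remark}

\section{The optimal stopping problem with unnormalized densities}
\label{auxiliary}

Throughout this section and the next, the assumptions of Theorem~\ref{thm} are
in force. Let $\cT_+$ consist of all $\tau\in\cT$ that are bounded below by
some positive constant. Let $\cZ$ be the set of random variables that take
finitely many values, all of them in $D$. For $Z\in\cZ$ the variables $Z$ and
$\Phi(Z)$ are bounded, and $\E[Z]\in D$. Define
\[
v(m):=\sup\big\{J(\tau,Z)\;\big|\;\tau\in\cT_+,\ Z\in\cZ,\ \E[Z]=m\big\},
\qquad m\in D .
\]
The constant pair $(T,m)$ is admissible here, so
\begin{equation}\label{vfinite}
-\Phi(m)\le v(m)\le\E[\Phi^*(\oY)],\qquad m\in D,
\end{equation}
and $v$ is real-valued. Atomlessness enters only through the following
statement.

\begin{proposition}\label{concave}
The function $v$ is concave on $D$.
\end{proposition}

Once the constraint on the mean is dropped, the maximization over $Z$ can be
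carried out pointwise.

\begin{proposition}\label{pointwise}
For every integrable random variable $X$,
\[
\sup_{Z\in\cZ}\E[ZX-\Phi(Z)]=\E[\Phi^*(X)].
\]
\end{proposition}

The two propositions are proved in Sections~\ref{proofconcave}
and~\ref{proofpointwise}.

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{concave}}\label{proofconcave}

Let $m_1,m_2\in D$ and $m:=(m_1+m_2)/2$. For $i=1,2$ take
$(\tau_i,Z_i)\in\cT_+\times\cZ$ with $\E[Z_i]=m_i$. Choose $t>0$ with
$\tau_1,\tau_2\ge t$, and let $U$ be an $\cF_t$-measurable random variable
that is uniform on $[0,1]$. The function
\[
u\mapsto\E\big[Z_1\one_{\{U\le u\}}+Z_2\one_{\{U>u\}}\big]
\]
is continuous on $[0,1]$ and runs from $m_2$ to $m_1$. It therefore takes the
value $m$ at some $u$. We exchange the two pairs according to the event
$A:=\{U\le u\}\in\cF_t$:
\[
(\sigma_1,W_1):=
\begin{cases}(\tau_1,Z_1)&\text{on }A,\\(\tau_2,Z_2)&\text{on }A^c,\end{cases}
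\qquad
(\sigma_2,W_2):=
\begin{cases}(\tau_2,Z_2)&\text{on }A,\\(\tau_1,Z_1)&\text{on }A^c.\end{cases}
\]
The event $\{\sigma_1\le s\}$ is empty for $s<t$. For $s\ge t$ it equals
$(A\cap\{\tau_1\le s\})\cup(A^c\cap\{\tau_2\le s\})\in\cF_s$. Hence
$\sigma_1\in\cT_+$, and likewise $\sigma_2\in\cT_+$. Clearly $W_1,W_2\in\cZ$.
We have $\E[W_1]=m$ by the choice of $u$, and then $\E[W_2]=m$ because
$W_1+W_2=Z_1+Z_2$. At each $\omega$ the new pairs are the old ones in some
order, so
\[
J(\tau_1,Z_1)+J(\tau_2,Z_2)=J(\sigma_1,W_1)+J(\sigma_2,W_2)\le2v(m).
\]
Taking suprema on the left gives $v(m_1)+v(m_2)\le2v(m)$. By \eqref{vfinite}
and the convexity of $\Phi$, we have $v\ge-\max\{\Phi(a),\Phi(b)\}$ on each
interval $[a,b]\subseteq D$. Thus $v$ is concave by Lemma~\ref{midpoint}.
\qed

\subsection{Proof of Proposition \ref{pointwise}}\label{proofpointwise}

The inequality ``$\le$'' follows from the definition of $\Phi^*$. For the
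converse, let $z_1,z_2,\dots$ enumerate the rationals in $D$. For $y\in\R$ the
concave function $z\mapsto zy-\Phi(z)$ is continuous on $D$, and its value at
an endpoint of $\dom\Phi$ does not exceed its limit from within $D$. Hence
$\Phi^*(y)=\sup_k(z_ky-\Phi(z_k))$.

Let $Z_n(\omega)$ be the first of $z_1,\dots,z_n$ at which
$zX(\omega)-\Phi(z)$ is largest. Then $Z_n\in\cZ$, and the integrable random
variables
\[
Z_nX-\Phi(Z_n)=\max_{k\le n}\big(z_kX-\Phi(z_k)\big)
\]
increase to $\Phi^*(X)$. Monotone convergence gives the claim.
\qed

\subsection{Proof of Theorem \ref{thm}}\label{proofthm}

Put $h(\tau,x):=\E[\Phi^*(x+Y_\tau)-x]$. For $\tau\in\cT$, $x\in\R$ and any
$Z$ admitted in \eqref{rho},
\[
J(\tau,Z)=\E[Z(x+Y_\tau)-\Phi(Z)]-x\le h(\tau,x).
\]
Since every $Z\in\cZ$ with mean one is admitted in \eqref{rho}, we obtain
\begin{equation}\label{chain}
v(1)\le\sup_{\tau\in\cT}\rho_0^\Phi(-Y_\tau)
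\le\sup_{\tau\in\cT}\inf_{x\in\R}h(\tau,x)
\le\inf_{x\in\R}\sup_{\tau\in\cT}h(\tau,x).
\end{equation}
As $v(1)$ is finite, all assertions follow once we find $x^*\in\R$ with
\begin{equation}\label{goal}
h(\tau,x^*)\le v(1)\qquad\text{for all }\tau\in\cT .
\end{equation}

By Proposition~\ref{concave}, $v$ has a supporting line at the point $1$ of
the open interval $D$. So there is $x^*\in\R$ such that
$v(m)+x^*(m-1)\le v(1)$ for all $m\in D$. For $\tau\in\cT_+$ and $Z\in\cZ$,
the choice $m=\E[Z]$ gives
\[
\E[Z(x^*+Y_\tau)-\Phi(Z)]-x^*=J(\tau,Z)+x^*(m-1)\le v(1).
\]
We take the supremum over $Z\in\cZ$. By Proposition~\ref{pointwise} with
$X=x^*+Y_\tau$, this yields $h(\tau,x^*)\le v(1)$ for all $\tau\in\cT_+$.

Finally, let $\tau\in\cT$. Then $\tau\vee t\in\cT_+$ for $0<t\le T$, and
$Y_{\tau\vee t}\to Y_\tau$ as $t\downarrow0$ by right-continuity. The
continuity of $\Phi^*$, the bounds \eqref{bounds} and dominated convergence
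give
\[
h(\tau,x^*)=\lim_{t\downarrow0}h(\tau\vee t,x^*)\le v(1).
\]
This is \eqref{goal}. Hence equality holds throughout \eqref{chain}, and the
last infimum there is attained at $x^*$.
\qed

\appendix
\section{Appendix}

The following fact is due to Jensen \cite{Jensen}. We include a proof for
completeness.

\begin{lemma}\label{midpoint}
Let $f$ be a real function on an interval $I$ that is bounded below on each
compact subinterval. If $f(a)+f(b)\le2f\big(\frac{a+b}{2}\big)$ for all
$a,b\in I$, then $f$ is concave.
\end{lemma}

\begin{proof}
Fix $a<b$ in $I$. After subtracting an affine function we may assume
$f(a)=f(b)=0$, and we have to show that the real number $\mu:=\inf_{[a,b]}f$
is nonnegative. Each $m\in[a,b]$ is the midpoint of a nearest endpoint and
some $m'\in[a,b]$, so $f(m)\ge f(m')/2\ge\mu/2$. Hence $\mu\ge\mu/2$, that is,
$\mu\ge0$.
\end{proof}

\end{document}
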